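# The Exact Exponential Rate of Worst-Case Category Proliferation in the Modified ART 1 Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The ART 1ₘ algorithm of Serrano-Gotarredona and Linares-Barranco replaces the division in the ART 1 choice function by a subtraction, governed by a parameter α > 1. This paper determines how many categories a cyclically presented list of N patterns can make it form, under fast learning and with an unlimited supply of nodes. For every fixed α > 1 and vigilance ρ < 1 the worst case is exponential in N. If the number of pixels M satisfies $M\ge\alpha^N$ and $\ln\ln M=o(N)$, it equals $\lambda^{N+o(N)}$, where $\lambda=\max_p\min\{e^{H(p)},\alpha^p\}$ and H is the binary entropy. Thus λ ≈ 1.709 for α = 2, and λ = 2 exactly when α ≥ 4. If M is unrestricted, the rate remains λ for ρ = 0 but becomes 2 for every 0 < ρ < 1. The worst-case number of learning trials has the same rates.*

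**Keywords**—Adaptive resonance theory (ART), Subtractive choice function, Category proliferation, Worst-case analysis.

## 1. INTRODUCTION

Carpenter and Grossberg (1987) introduced ART 1, an architecture that clusters binary patterns without supervision. Serrano-Gotarredona and Linares-Barranco (1996) made it cheaper to build by substituting a subtraction for the division in its choice function. They proved that the resulting algorithm, ART 1ₘ, retains direct access and stable category learning. On random patterns they observed that it needs slightly more learning trials than the original.

A circuit has a fixed number of category nodes: there are 18 on the chip of Serrano-Gotarredona et al. (1995). It is therefore natural to ask how many nodes ART 1ₘ may use when it learns $N$ patterns. For the original choice function, the closest results are the following:

- *The N–N–N conjecture:* Carpenter and Grossberg conjectured that, with $N$ nodes, each of $N$ cyclically presented patterns gains direct access to a node within $N$ list presentations. This holds for small values of the ART 1 parameter $L$ and fails for certain large values (Georgiopoulos et al., 1991, 1992).
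- *Fuzzy ART:* Huang et al. (1995) and Georgiopoulos et al. (1999) studied how templates and training time depend on the choice parameter.
- *Category proliferation:* Moore (1989) described how the erosion of templates creates new categories. One category per pattern is nevertheless taken as the worst case in running time estimates (Brito da Silva et al., 2019).

Subtractive choice functions were also proposed by Carpenter and Gjaja (1994). We know of no earlier determination of their worst case.

This paper shows that the worst case is exponential in $N$ and finds the base. A node modified by $k$ patterns stores their intersection, so there are at most $\binom Nk$ such nodes. We prove that the subtraction imposes a second limit, roughly $\alpha^k\ln M$ for patterns of $M$ pixels. We then construct lists that attain the exponential rate at which the two limits cross. The constructions force the algorithm to count, a strategy familiar from the simplex method (Klee & Minty, 1972) and from $k$-means (Vattani, 2011).

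Section 2 describes the model and states the result. Section 3 proves the upper bounds and a matching lower bound in which no reset occurs. Section 4 compares the two algorithms on an explicit list of 16 patterns. Section 5 shows what resets can add.

## 2. FROM THE ART 1ₘ ALGORITHM TO A COUNTING PROBLEM

We use the fast learning (Type-3) model. Patterns $\mathbf I$ and templates $\mathbf z_j$ are subsets of a set of $M$ pixels. An *uncommitted* node has the full set as its template, and one is always available. The choice functions are:

$$\text{ART 1: } T_j=\frac{L|\mathbf I\cap\mathbf z_j|}{L-1+|\mathbf z_j|},\qquad \text{ART 1}_m\text{: } T_j=L_A|\mathbf I\cap\mathbf z_j|-L_B|\mathbf z_j|+L_M, \tag{1}$$

where $L>1$ and $L_A>L_B>0$. A node is *acceptable* if $|\mathbf I\cap\mathbf z_j|\ge\rho|\mathbf I|$. Other nodes are reset if the search reaches them. The acceptable node with the largest $T_j$ is selected, ties being broken arbitrarily, and its template becomes $\mathbf I\cap\mathbf z_j$. If this changes the template, we say that $\mathbf I$ *modifies* the node. A *trial* is one presentation of the whole list, and a *learning trial* is one in which some node is modified.

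Put $\alpha=L_A/L_B$, $\varepsilon=\alpha-1$ and $\kappa=\alpha/\varepsilon=1+1/\varepsilon$. ART 1ₘ ranks the nodes by the *score*

$$\sigma(\mathbf I,\mathbf z)=\frac{\alpha|\mathbf I\cap\mathbf z|-|\mathbf z|}{\varepsilon}=|\mathbf I\cap\mathbf z|-\frac{|\mathbf z\setminus\mathbf I|}{\varepsilon}=|\mathbf z|-\kappa|\mathbf z\setminus\mathbf I|. \tag{2}$$

An uncommitted node has score $U(\mathbf I)=|\mathbf I|-(M-|\mathbf I|)/\varepsilon$. We call $\mathbf z$ a *subset template* of $\mathbf I$ if $\mathbf z\subseteq\mathbf I$. Three elementary facts, whose analogues for the original choice function are standard, will be used throughout.

(i) The score is at most $|\mathbf I\cap\mathbf z|\le|\mathbf z|$. It equals $|\mathbf I\cap\mathbf z|$ exactly for subset templates.

(ii) A subset template of $\mathbf I$ remains one. Hence a pattern modifies a given node at most once.

(iii) Committed nodes have distinct templates. Indeed, if $\mathbf z\not\subseteq\mathbf I$ is acceptable and another node stores $\mathbf I\cap\mathbf z$, that node is acceptable and has a higher score.

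It follows that $N$ patterns commit at most $2^N-1$ nodes and that learning eventually stops. For $\rho=1$ every committed template is a pattern, so at most $N$ nodes are committed.

For fixed $\alpha$ and $\rho$, let $C(N,M)$ be the largest number of nodes committed by a cyclically presented list of at most $N$ patterns with at most $M$ pixels. Let $C(N)=\max_M C(N,M)$. Define

$$\lambda=\max_{0\le p\le1}\min\{e^{H(p)},\alpha^p\},\qquad H(p)=-p\ln p-(1-p)\ln(1-p). \tag{3}$$

For $\alpha\ge4$ the maximum is attained at $p=1/2$, and $\lambda=2$. For $1<\alpha<4$ it is attained at the root $p\in(1/2,1)$ of $H(p)=p\ln\alpha$, and $\lambda=\alpha^p$ lies strictly between 1 and 2.

> **Theorem.** Fix $\alpha>1$ and $0\le\rho<1$.
>
> (a) If $M\ge\alpha^N$ and $\ln\ln M=o(N)$, then $C(N,M)=\lambda^{N+o(N)}$ as $N\to\infty$.
>
> (b) If $\rho=0$, then $C(N)=\lambda^{N+o(N)}$.
>
> (c) If $\rho>0$ and $N\ge6$, then $\binom{N-4}{\lfloor (N-4)/2\rfloor}\le C(N)\le 2^N-1$.
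>
> In each case the largest possible number of learning trials has the same exponential rate.

By (ii), there are at most $N$ learning trials per committed node. Our constructions commit only one node in each trial after the first. The last assertion will therefore follow from the proofs of (a)–(c).

## 3. ON THE GROWTH RATE OF THE NUMBER OF CATEGORIES

### A. Upper Bounds

> For any order of presentation of $N$ patterns, the number of committed nodes is at most
> $$N+N^2(N+1)(1+\ln M)\,\lambda^N. \tag{4}$$
> If $\rho=0$, it is also at most
> $$2N+N^4(1+\ln N)\,\lambda^N. \tag{5}$$

*Proof.* Consider a node that is modified exactly $k$ times, by the distinct patterns $\mathbf I_1,\dots,\mathbf I_k$. Its successive templates are $\mathbf z^{(0)}\supset\dots\supset\mathbf z^{(k)}$, with $|\mathbf z^{(0)}|=M$. Call $y=|\mathbf z^{(k)}|$ its *final size*. By (iii) there are at most $\binom Nk$ such nodes.

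Let $s_j$ be the largest final size of a node that $\mathbf I_j$ modified before step $j$, or $-\infty$ if there is none. Call the step *free* if $s_j\ge\rho|\mathbf I_j|$, and *forced* otherwise. At a free step, $\mathbf I_j$ had an acceptable subset template of size at least $s_j$. Therefore $\sigma(\mathbf I_j,\mathbf z^{(j-1)})\ge s_j$, and eqn (2) gives

$$|\mathbf z^{(j-1)}|-s\le\alpha\left(|\mathbf z^{(j)}|-s\right)\qquad\text{for all } s\le s_j. \tag{6}$$

Let $j_0$ be the last forced step and put $\theta=\lceil\rho|\mathbf I_{j_0}|\rceil$. If no step is forced, put $j_0=0$ and $\theta=M$. In both cases $|\mathbf z^{(j_0)}|\ge\theta$.

Call the node *exceptional* if $y\ge\theta$. Then $j_0\ge1$, and every later step of the pattern $\mathbf I_{j_0}$, on any node, is free. Hence there are at most $N$ exceptional nodes.

For any other node, $y<\theta$ and so $j_0<k$. Let $s=\min_{j>j_0}s_j$, and let $\mathbf I$ be the pattern at a step attaining this minimum. The last step is free, so $y\ge s$. Iterating eqn (6) gives $\theta-s\le\alpha^k(y-s)$, that is,

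$$\theta-y\le(1-\alpha^{-k})(\theta-s). \tag{7}$$

For each $k$, divide these nodes into at most $N(N+1)$ classes according to $(\mathbf I,\theta)$. Order each class by the time at which $\mathbf I$ modified its members. The value $s$ of a member is at least the final size of its predecessor. By eqn (7), each gap $\theta-y$ is at most $1-\alpha^{-k}$ times the preceding gap. All gaps lie in $[1,M]$, so a class has at most $1+\alpha^k\ln M$ members. The total number of nodes is thus at most

$$N+\sum_{k=1}^N\min\left\{\binom Nk,\;N(N+1)(1+\alpha^k\ln M)\right\}.$$

Since $\binom Nk\le e^{NH(k/N)}$, this proves eqn (4).

Now let $\rho=0$. Every node with a forced step is exceptional, and at most $N$ nodes have $k=1$. For the remaining nodes, repeat the argument with $j_0=1$ and $\theta=|\mathbf I_1|$. The gap is now

$$\theta-y=\Big|\bigcup_{j\ge2}(\mathbf I_1\setminus\mathbf I_j)\Big|\in[d,Nd],\qquad d=\max_{j\ge2}|\mathbf I_1\setminus\mathbf I_j|\ge1.$$

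Classify the nodes by $\mathbf I$, by $\mathbf I_1$, and by a pattern attaining $d$. For each $k$ there are at most $N^3$ classes, each with at most $1+\alpha^k\ln N$ members. This proves eqn (5). □

### B. Real-Valued Pixel Counts

It is convenient to build patterns as unions of $\nu$ disjoint pixel groups whose sizes are nonnegative real numbers. The algorithm makes sense for such patterns without change.

> Suppose that, during some initial part of a run, each committed node passes or fails each vigilance test by a margin of at least $\eta>0$. Suppose also that each winner leads the other acceptable nodes by at least $\eta$, the uncommitted nodes counting as one. If $R>2\kappa\nu/\eta$, replacing every group of size $w$ by $\lceil Rw\rceil$ pixels preserves this part of the run.

*Proof.* Multiplying all sizes by $R$ multiplies all margins by $R$. Rounding then changes a size by at most $\nu$, a vigilance margin by at most $\nu$, and a score by at most $\kappa\nu$. □

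### C. Prescribing the Scores

Write $[n]=\{1,\dots,n\}$ and $S+i=S\cup\{i\}$. Given subsets $A_1,\dots,A_n$ of a set $W$, put $W(S)=W\cap\bigcap_{i\in S}A_i$.

> Let $\phi$ be any real function on the subsets of $[n]$. There is a $\Lambda^*>0$ such that, for every $\Lambda\ge\Lambda^*$, sets $W,A_1,\dots,A_n$ can be built from $2^n$ groups with
> $$|W(S)|=\Lambda\alpha^{-|S|}+\phi(S)\qquad\text{for all } S\subseteq[n]. \tag{8}$$

*Proof.* To the group that lies in $A_i$ exactly when $i\in S$, give the size

$$\Lambda\alpha^{-|S|}(1-1/\alpha)^{n-|S|}+\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\phi(S').$$

This is positive for large $\Lambda$, and eqn (8) follows by Möbius inversion. □

The term containing $\Lambda$ cancels in the score. For $i\notin S$:

$$\sigma(A_i,W(S))=\psi(S,i):=\frac{\alpha\phi(S+i)-\phi(S)}{\varepsilon}. \tag{9}$$

We use this freedom to enumerate subsets. Let $S_0,\dots,S_{Q-1}$ be distinct $k$-subsets of $[n]$, called *words*. They are ordered lexicographically: of two words, the earlier one contains the least element of their symmetric difference. A *prefix* is a set $P=S_q\cap[i]$ with $0\le i\le n$, and $\ell(P)$ is the largest $q$ for which $P$ is a prefix of $S_q$. For $P=S_q\cap[i-1]$ we have:

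(P1) If $i\in S_q$, then $P+i$ is a prefix and $\ell(P+i)\ge q$.

(P2) If $i\notin S_q$ and $P+i$ is a prefix, then $q'=\ell(P+i)$ satisfies $i\in S_{q'}$ and $q'<q$. This is because $S_{q'}$ and $S_q$ first differ at $i$.

Given numbers $\tau_q\ge0$, and writing $P^-$ for $P$ without its largest element, the recursion on prefixes

$$\phi(\emptyset)=0,\qquad \phi(P)=\phi(P^-)/\alpha+\tau_{\ell(P)}/\kappa \tag{10}$$

yields $\psi(P^-,\max P)=\tau_{\ell(P)}$. Since $1/\alpha+1/\kappa=1$, it also yields $0\le\phi(P)\le\max_q\tau_q$.

### D. A Counter without Resets

> Fix $\rho<1$ and integers $n,k,Q$ with $2\le Q\le\binom{n-1}{k-1}$ and $\alpha^k\ge\max\{2Q,2\kappa\}$. There is an integer $r$ such that, for every $m\ge1$, some list of at most $mn+r+3$ patterns with $O(m\alpha^{km})$ pixels commits a new node in each of its first $Q^m$ trials. No reset occurs in these trials.

*Proof.* In trial $t$ one pattern will commit a node. The others will erode it to a size that encodes $t$, one base-$Q$ digit at a time. We divide the proof into five parts.

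*(a) One digit.* Choose $Q$ words of size $k$, all containing $n$. After deleting unused elements and relabeling, we may assume that every $i\in[n]$ lies in some word.

On prefixes not containing $n$, define $\phi$ by eqn (10) with $\tau_q=q$. Put $\phi(S_q)=Q+q$, and put $\phi=-2Q$ on all sets that are not prefixes. For $P=S_q\cap[i-1]$, eqn (9) gives:

(D1) If $i\in S_q$, then $\psi(P,i)\ge q$. For $i<n$ this is (P1). For $i=n$ it follows from $\phi(P)\le Q+q$.

(D2) If $i\notin S_q$, then by (P2) either $\psi(P,i)=q'<q$ with $i\in S_{q'}$, or $\psi(P,i)\le-2Q$.

(D3) If $i\notin S_q$, then $\psi(S_q,i)\le-2Q$.

*(b) Aligning the digits.* Put $v=(\alpha^r-1)/2$ and define

$$X_0=v+\tfrac12,\qquad \Lambda_h=\alpha^k(X_h-Q^{h+1}),\qquad X_{h+1}=\Lambda_h-(Q-1)Q^h. \tag{11}$$

Induction on $h$ gives

$$v+\sum_{a<h}\Lambda_a=\sum_{a\le h}X_a+Q^h-\tfrac32. \tag{12}$$

Choose $r$ so large that $\Lambda_0\ge\max\{\Lambda^*,4Q^2,6\kappa Q\}$. We have $\Lambda_{h+1}=\alpha^k\left(\Lambda_h-(Q^2+Q-1)Q^h\right)$. If $\Lambda_h\ge Q^h\Lambda_0$, this is at least $\alpha^k\Lambda_h/2\ge Q\Lambda_h$. Consequently:

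$$Q^h\Lambda_0\le\Lambda_h\le\alpha^{kh}\Lambda_0. \tag{13}$$

Section 3C, scaled by $Q^h$, now provides disjoint blocks $W_0,\dots,W_{m-1}$ with subsets $A_{h,i}\subseteq W_h$ such that $|W_h(S)|=\Lambda_h\alpha^{-|S|}+Q^h\phi(S)$. In particular:

$$|W_h|=\Lambda_h,\qquad |W_h(S_q)|=X_h+qQ^h. \tag{14}$$

Disjoint from the blocks, take a chain $V_0\supset\dots\supset V_r=\emptyset$ with $|V_j|=(\alpha^{r-j}-1)/2$. Then $|V_0|=v$ and $\sigma(V_j,V_{j-1})=-1/2$.

Let $W=V_0\cup\bigcup_hW_h$, $Y=\sum_{h<m}X_h\ge2$ and $b=Y+Q^m+1$. By eqns (11) and (13):

$$b\le\sum_{h<m}\left(\alpha^{-k}\Lambda_h+3Q^{h+1}\right)\le\left(\alpha^{-k}+\frac{3Q}{\Lambda_0}\right)|W|\le\frac{|W|}{\kappa}. \tag{15}$$

*(c) The list.* Add four groups with sizes

$$|K|=\frac{|W|+b+1}{1-\rho},\qquad |E|=Y-1,\qquad |B|=b,\qquad |Z|=\varepsilon(|W|+1)-|E|.$$

The last size is positive by eqn (15). The group $Z$ belongs to no pattern. The list consists, in order, of:

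1. $\mathbf J=K\cup E$, then $\mathbf G=K\cup W\cup B$, then $\mathbf A=K\cup E\cup W$;
2. $\mathbf A_{h,i}=\mathbf A\setminus(W_h\setminus A_{h,i})$, for $h=m-1,\dots,0$ and, within each $h$, for $i=1,\dots,n$;
3. $\mathbf V_j=\mathbf A\setminus(V_0\setminus V_j)$, for $j=1,\dots,r$.

Every template contains $K$, so every vigilance test is passed with margin at least 1. From now on we subtract $|K|$ from all template sizes and scores. With this convention:

$$U(\mathbf G)=b-1,\qquad U(\mathbf A)=b-1-\kappa(b-Y+1)\le Y-2. \tag{16}$$

Every pattern other than $\mathbf G$ lies between $\mathbf J$ and $\mathbf A$. Once $\mathbf J$ has committed the first node, such a pattern has a subset template of size $Y-1$. By eqn (16) it never selects an uncommitted node thereafter.

*(d) The run.* For $0\le t<Q^m$ write $t=\sum_hq_h(t)Q^h$ in base $Q$, and put

$$\mathbf z_t=K\cup\bigcup_hW_h(S_{q_h(t)}).$$

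By eqn (14), this set has size $Y+t$. We claim that after trial $t$, counting from 0, the committed templates are $\mathbf J,\mathbf z_0,\dots,\mathbf z_t$.

Assume this for the earlier trials. Call $\mathbf J,\mathbf z_0,\dots,\mathbf z_{t-1}$ the *old* templates. Their sizes differ from each other by at least 1, and their scores are at most $Y+t-1$.

The pattern $\mathbf J$ commits the first node if $t=0$. Otherwise it selects that node, because its score on each $\mathbf z_{t'}$ is at most 0. By eqn (16), $\mathbf G$ commits a new node, which we call the *working node*. The score of $\mathbf A$ on this node is $|W|-b/\varepsilon\ge b$, by eqn (15). Hence $\mathbf A$ reduces its template to $K\cup W$.

Next we show that $\mathbf A_{h,i}$ selects the working node if $i\in S_{q_h(t)}$, and modifies nothing otherwise. Suppose the preceding patterns behaved in this way. Put $P=S_{q_h(t)}\cap[i-1]$ and $t_h=\sum_{a>h}q_a(t)Q^a$. Scores are additive over disjoint sets of pixels, so the score of the working node is

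$$\sum_{a>h}\left(X_a+q_a(t)Q^a\right)+Q^h\psi(P,i)+\sum_{a<h}\Lambda_a+v.$$

By eqn (12), this equals

$$Y+t_h+(\psi(P,i)+1)Q^h-\tfrac32. \tag{17}$$

If $i\in S_{q_h(t)}$, then (D1) makes eqn (17) at least $Y+t-1/2$, and the working node wins.

Suppose instead that $i\notin S_{q_h(t)}$. The template $\mathbf J$ and the old templates $\mathbf z_{t'}$ with $i\in S_{q_h(t')}$ are subset templates of $\mathbf A_{h,i}$. Let $s$ be the largest of their sizes. Then

$$s\ge Y+t-Q^{h+1}. \tag{18}$$

For $t<Q^{h+1}$ the template $\mathbf J$ shows this. For larger $t$, digit $h$ took every value during the preceding $Q^{h+1}$ trials, and $i$ lies in some word. The remaining competitors score at most $s-1/2$:

- In the first alternative of (D2), let $t'=t_h+(q'+1)Q^h-1$. Then $t'<t$ and $q_h(t')=q'$, so $s\ge Y+t'$. The working node scores $Y+t'-1/2$.
- In the second alternative, the working node scores at most $Y+t-Q^{h+1}-3/2$, and eqn (18) applies.
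- An old template $\mathbf z_{t'}$ with $i\notin S_{q_h(t')}$ also scores at most $Y+t-Q^{h+1}-3/2$. This follows from (D3) and the computation leading to eqn (17), because its parts in the lower blocks and in $V_0$ contribute at most their full sizes.

Thus $\mathbf A_{h,i}$ selects a subset template and modifies nothing.

Finally, each $\mathbf V_j$ has score $Y+t-1/2$ on the working node and selects it. After $\mathbf V_r$ the template is $\mathbf z_t$, which proves the claim.

*(e) The number of pixels.* All margins are at least $1/2$. There are $m2^n+r+4$ groups, of total size $O(\alpha^{km})$ by eqn (13). Section 3B gives binary patterns with $O(m\alpha^{km})$ pixels. □

### E. Matching the Two Bounds

*Proof of parts (a) and (b) of the Theorem.* Let $p\in[1/2,1)$ attain the maximum in eqn (3). For large $n$ put

$$k=\lfloor pn\rfloor,\qquad Q=\min\left\{\binom{n-1}{k-1},\left\lfloor\alpha^k/2\right\rfloor\right\}.$$

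The hypotheses of Section 3D hold, and $Q^{1/n}\to\lambda$ by Stirling's formula.

Fix such an $n$ and take $m=\lfloor(N-r-3)/n\rfloor$. The resulting list has at most $N$ patterns and $O(N\alpha^{pN})$ pixels, which is less than $\alpha^N$ for large $N$. Hence $\liminf_N C(N,M)^{1/N}\ge Q^{1/n}$ whenever $M\ge\alpha^N$. Letting $n\to\infty$ gives the lower bounds in (a) and (b). The upper bounds are eqns (4) and (5). □

### F. Remarks

*(a) Many pixels are necessary.* Assign each node to the pattern that modifies it last. That pattern keeps the final template as an acceptable subset template, so any template it produces later is strictly larger. Each pattern is therefore assigned at most $M$ nodes, and $C(N,M)\le NM$. For $\alpha\le4$ the lists of Section 3E have $O(N\lambda^N)$ pixels, so their exponential rate in the number of pixels cannot be lowered.

*(b) The original algorithm on the same lists.* If subset templates always outrank all other nodes, each pattern is assigned at most one node, and at most $N$ are committed. This is the familiar small-$L$ regime of ART 1.

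Take any list constructed in this paper and repeat every pixel $R\ge(L-1)M$ times. The ART 1ₘ run does not change. In ART 1, a nonempty subset template now has $T_j/L\ge M/(M+1)$, while a node that is not a subset template has $T_j/L\le(M-1)/M$. All templates contain the common group $K$ and are nonempty. Thus, for any given $L$, there are lists on which ART 1 commits at most $N$ nodes while ART 1ₘ commits exponentially many.

*(c) Two safeguards.* If $\alpha<M/(M-1)$, as in the search order theorem of Serrano-Gotarredona and Linares-Barranco (1996), then $\kappa>M$. Subset templates come first, and at most $N$ nodes are committed.

The same bound holds for every $\alpha$ if all patterns have equal size, as under complement coding. A template $\mathbf z$ last modified by $\mathbf I'$ satisfies $|\mathbf z|\ge\rho|\mathbf I'|$ and $|\mathbf z|>U(\mathbf I')$. Both thresholds are then the same for all patterns, so no pattern commits a second node.

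## 4. ON THE DIFFERENCE BETWEEN THE TWO MODELS FOR A SHORT LIST

The constants in Section 3D are large, but the effect is already visible at moderate sizes. We use $\rho=0.4$, $L=5$ and $\alpha=2$, the parameters of the comparative example of Serrano-Gotarredona and Linares-Barranco (1996).

Divide $M=1000$ pixels into groups $K,B,Z$ of sizes 371, 105 and 210, and groups $D_1,\dots,D_{13}$ of sizes

$$(w_1,\dots,w_{13})=(105,70,47,31,21,14,9,6,4,3,2,1,1).$$

The set $W=\bigcup_iD_i$ has 314 pixels. Present cyclically the 16 patterns

$$\mathbf J=K,\quad \mathbf G=K\cup W\cup B,\quad \mathbf A=K\cup W,\quad \mathbf A_i=\mathbf A\setminus D_i\quad(i=1,\dots,13).$$

> On this list ART 1 forms one category in one learning trial. ART 1ₘ forms at least 106 categories and needs at least 105 learning trials.

*Proof.* Every template contains $K$, and $371\ge0.4\cdot790$, so every node is acceptable. In ART 1 the template $K$ has $T_j/L=371/375$ for every pattern, whereas an uncommitted node has at most $790/1004$. No second node is committed.

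For ART 1ₘ, subtract $|K|$ from sizes and scores. The template $K$ has score 0. We have $U(\mathbf G)=209$, and $U\le-1$ for all other patterns. Hence only $\mathbf G$ commits nodes after the first.

Let $\mu$ be the largest size of a committed template when $\mathbf G$ is presented. In the first trial $\mu=0$. If $\mu\le208$, then $\mathbf G$ commits a node. The pattern $\mathbf A$ scores 209 on it and reduces its size to $x=314$.

Put $u_i=2+\sum_{j>i}w_j$. The listed sizes satisfy $2w_i\le u_i$. We claim that $x\le\mu+u_i$ after $\mathbf A_i$ is presented. This holds for $i=0$, since $u_0=316$. If $x>\mu+u_i$ just before $\mathbf A_i$, the node scores $x-2w_i>\mu$ and is selected. Its size then becomes at most $\mu+u_{i-1}-w_i=\mu+u_i$, which proves the claim.

Since $u_{13}=2$, the value of $\mu$ grows by at most 2 per trial. Therefore $\mathbf G$ commits a node in each of the first 105 trials. □

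## 5. EXTENDING THE CONSTRUCTION TO RUNS WITH RESETS

Equation (6) constrains only free steps. With positive vigilance, one forced step per trial suffices to reach the rate 2, provided enough pixels are available.

*Proof of part (c) of the Theorem.* The upper bound was noted in Section 2. For the lower bound put $n=N-4$, $k=\lfloor n/2\rfloor$ and $Q=\binom nk$. Let the words $S_0,\dots,S_{Q-1}$ be all the $k$-subsets of $[n]$.

### (a) The List

Put $\gamma=2\kappa$ and $\theta=\gamma^Q$. For $-1\le t<Q$ let $g_t=\gamma^{Q-1-t}$ and $y_t=\theta-g_t$, so that

$$0=y_{-1}<y_0<\dots<y_{Q-1}<\theta.$$

Define $\phi$ on all prefixes by eqn (10), with $\tau_t=(y_{t-1}+y_t)/2$. Put $\phi=-1$ on all other sets.

Take disjoint sets $B_0,\dots,B_{Q-1}$ of size $\theta+1$, with subsets $B'_t\subset B_t$ of size $y_t$. Apply Section 3C to the function

$$\phi(S)-(\theta+1)\,\#\{t:S\subseteq S_t\}.$$

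Then adjoin each $B_t$ to $W$ and to those $A_i$ with $i\in S_t$. The enlarged sets satisfy eqn (8) for $\phi$ itself. No word contains another, so $W(S_t)$ contains $B_t$ and is disjoint from every other $B_{t'}$.

Add groups $K,D,Z$. The list consists of the $N$ patterns

$$\mathbf J=K,\quad \mathbf G=K\cup W,\quad \mathbf A_i=K\cup A_i\ \ (i=1,\dots,n),\quad \mathbf F=K\cup D\cup\bigcup_tB_t,\quad \mathbf F'=K\cup\bigcup_tB'_t.$$

Let $|K|=c\Lambda$, where $\rho/\alpha<(1-\rho)c<\rho$. We have $|W|=\Lambda$ and $|A_i|=\Lambda/\alpha+O(1)$ as $\Lambda\to\infty$. For large $\Lambda$ we can therefore choose $|D|>0$ so that

$$\rho|\mathbf G|>|K|+\theta,\qquad \rho|\mathbf F|=|K|+\theta,\qquad \rho|\mathbf I|<|K|\ \text{ for all other patterns } \mathbf I. \tag{19}$$

Finally, take $Z$ so large that $U(\mathbf I)<-|\mathbf G|/\varepsilon$ for every pattern. An uncommitted node then ranks below every template contained in $\mathbf G$.

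### (b) The Run

We claim that trial $t$, for $0\le t<Q$, adds the template $K\cup B'_t$ and leaves the earlier ones unchanged. As before, we subtract $|K|$ from scores and argue by induction on $t$.

The pattern $\mathbf J$ commits the first node in trial 0 and selects it afterwards. By eqn (19), $\mathbf G$ resets every old node and commits a working node. Suppose that this node stores $K\cup W(P)$, with $P=S_t\cap[i-1]$, when $\mathbf A_i$ is presented. Its score is then $\psi(P,i)$.

- If $i\in S_t$, this score is at least $\tau_t>y_{t-1}$ by (P1). The working node wins.
- If $i\notin S_t$, then by (P2) the score is either negative or equal to $\tau_{t'}<y_{t'}$ for some $t'<t$ with $i\in S_{t'}$. It is beaten by the subset template $K$ or $K\cup B'_{t'}$, respectively. The old templates that are not subsets of $\mathbf A_i$ have negative scores. Hence $\mathbf A_i$ selects its largest subset template and modifies nothing.

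After $\mathbf A_n$, the working node stores $K\cup W(S_t)$. Its overlap with $\mathbf F$ is $|K|+\theta+1$, while every old template has overlap less than $|K|+\theta$. By eqn (19), $\mathbf F$ selects the working node and reduces it to $K\cup B_t$.

Since $g_t\ge1$ and $\gamma-1=1+2/\varepsilon$, the score of $\mathbf F'$ on this template is

$$y_t-\frac{g_t+1}{\varepsilon}>y_t-(\gamma-1)g_t=y_{t-1}. \tag{20}$$

Thus $\mathbf F'$ reduces it to $K\cup B'_t$, as claimed. The finitely many decisions involved are all strict, so Section 3B converts the list into binary patterns. □

For $\alpha<4$, eqn (4) shows that any list committing this many nodes must have $\ln M\ge(2/\lambda)^{N-o(N)}$. A doubly exponential number of pixels is therefore unavoidable in that range.

## 6. CONCLUSIONS

ART 1ₘ always stabilizes, but for fixed $\alpha>1$ and $\rho<1$ it may first commit exponentially many nodes, over exponentially many trials. When $M\ge\alpha^N$ and $\ln\ln M=o(N)$, the exact base is the number $\lambda$ of eqn (3), which reaches its ceiling of 2 at $\alpha=4$. When $M$ is unrestricted and $0<\rho<1$, the algorithm can come within a factor $O(\sqrt N)$ of the trivial bound $2^N$. We have not determined whether this last factor can be removed.

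These are worst-case statements, and they are consistent with the similar behavior of the two algorithms on small random lists. They show that, for the subtractive rule, the number of training patterns alone is not a safe guide to the size of the category layer. Equal pattern sizes, or a ratio $L_A/L_B$ below $M/(M-1)$, restore the bound of one node per pattern.
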